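# Pure Nash Equilibria: Graphical Games with Fixed Payoffs Realize Every Complexity in NP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure Nash equilibria in graphical games whose payoffs are fixed and whose graph is arbitrary. Jiang and Safari treated the opposite restriction through a correspondence with homomorphism problems. Homomorphism problems with a fixed finite target are in P or NP-complete, and one might expect the same of games with fixed payoffs. We show that instead every complexity in NP occurs, up to polynomial-time Turing equivalence.

For each NP search problem we construct one symmetric two-player game, to be played along the edges of an arbitrary graph or digraph. Deciding whether a pure equilibrium exists and finding one are equivalent to the decision and search versions of the given problem. No bound on the degrees is assumed. The number of actions depends on the problem.

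Hence there is no P versus NP-complete dichotomy unless P = NP. Every total NP search problem is equivalent to finding pure equilibria of a fixed game that has them on every graph, and it is undecidable whether a given game has them on every graph. We also prove the equivalences, without the guarantee of existence, for a single utility table with four neighbors and unique best responses.

## 1 Introduction

In many large multi-agent systems, all agents follow the same incentives and differ only in their position in a network. The graphical games of Kearns, Littman and Singh [13] model such systems by letting each payoff depend on a player's own action and those of her neighbors. A basic computational task is to decide whether the system has a pure-strategy Nash equilibrium (PSNE), and to find one.

Gottlob, Greco and Scarcello [8] proved that the decision problem is NP-complete. Jiang and Safari [12] asked for all of its tractable cases. They wrote PURE-GG$(\mathcal C,\mathcal U)$ for the problem with graphs from a class $\mathcal C$ and utility functions from a class $\mathcal U$. Using Grohe's theorem on homomorphisms [9], and assuming FPT ≠ W[1], they classified PURE-GG$(\mathcal C,-)$ for recursively enumerable classes of bounded in-degree. Lampis and Lu [18] have recently revisited the effect of graph width.

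The other side, PURE-GG$(-,\mathcal U)$, is understood in special cases. Brandt, Fischer and Holzer [1] studied games with symmetries. Papadimitriou and Peng [21] and Gilboa [7] classified families of two-action public goods games. Kosub [14] proved dichotomies for fixed points of Boolean networks and asked for their extension to larger domains.

There is a good reason to expect a general dichotomy. When $\mathcal U$ is finite, the reduction of [12] produces a homomorphism problem with a fixed finite target. Every such problem is in P or NP-complete, by Hell and Nešetřil [11] for graphs and by Bulatov [2] and Zhuk [22] in general. Games give special instances, however, because each variable owns exactly one constraint.

We show that this difference is enough to destroy the dichotomy. Our results are as follows.

1. Every NP search problem is polynomial-time Turing equivalent, in both its decision and search versions, to the PSNE problem for one fixed payoff matrix played on arbitrary graphs or digraphs. We describe exactly which digraphs have no equilibrium.
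2. If the search problem is total, equilibria exist on every digraph. For example, there is a matrix for which a PSNE always exists and finding one is equivalent to factoring integers.
3. It is undecidable whether a matrix has a PSNE on every graph. If P ≠ NP, some matrices give NP-intermediate problems, and tractability is undecidable too.
4. The equivalences do not need ties. They also hold for a single utility table with four neighbors and unique best responses, although existence is then no longer guaranteed for total problems. If P ≠ NP, Kosub's dichotomy for formulas and circuits therefore does not extend to all finite domains.

One ingredient adapts known ideas. Feder and Vardi [6] showed that forbidden patterns with inequalities express all of NP; see also [16]. Grids have been used to encode computations in local labeling problems [19] and in games on a prescribed torus [5]. We give a version for graphs of degree at most three, using neighborhood descriptions in the manner of Häggkvist and Hell [10].

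The main difficulty is that our input may be any digraph. A player who sums payoffs over her neighbors responds only to the proportions of their actions, and cannot even count them. We must let players in malformed parts of the network escape the simulated computation, while giving no such escape to players in well-formed parts. For this we use a weighted form of the majority coloring argument of Kreutzer et al. [15]. As in [12], a failed check is punished by a best-response cycle. Without ties there is a further difficulty, since a free choice must be stored on a cycle of players and the input can wire these cycles arbitrarily.

Thus knowing the agents' incentives need not place a system in one of a few familiar complexity classes. Classifying all finite payoff matrices would amount to classifying all of NP.

## 2 Preliminaries

### 2.1 Graphical Games

Graphs and digraphs are finite, without loops or parallel edges. An undirected graph is identified with the digraph having both arcs for each edge. A graph is *cubic* if all degrees are three, and *subcubic* if all degrees are at most three. We write $[m]=\{1,\dots,m\}$.

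The players of a graphical game are the vertices of a digraph $G$. The *neighbors* of $v$ are the members of $N(v)=\{z:(z,v)\in E(G)\}$.

**Definition 1.** Let $A$ be a square matrix indexed by a finite set of actions. In the game $\Gamma(G,A)$, the utility of player $v$ under the action profile $s$ is
$$u_v(s)=\sum_{z\in N(v)}A(s_v,s_z).$$

On an undirected graph, each player plays the symmetric two-player game $(A,A^{\mathsf T})$ against all her neighbors, using one action throughout.

We also consider a table $U:D^{k+1}\to\mathbb R$ on a finite action set $D$. In a *$U$-game*, each player $v$ has an ordered list $z_1,\dots,z_k$ of distinct other players, and her utility is $U(s_v;s_{z_1},\dots,s_{z_k})$. In the language of [12], these are colored hypergraphical games with one color.

### 2.2 Best Response and Pure Nash Equilibrium

A *best response* maximizes a player's utility when the other actions are held fixed. A PSNE is a profile in which everyone plays a best response. A table has *no ties* if the best response is always unique.

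PURE$(A)$ is the problem of deciding, given a digraph $G$, whether $\Gamma(G,A)$ has a PSNE. PURE-GG$(-,\{U\})$ is the same problem for $U$-games. Neither $A$ nor $U$ is part of the input.

### 2.3 NP Search Problems

An *NP relation* $R$ is a polynomial-time decidable set of pairs $(x,w)$ of binary strings with $|w|=\ell(|x|)$ for a polynomial $\ell$. Padding brings every NP search problem into this form. We call $w$ a *witness* for $x$, and write $L_R$ for the set of strings that have one. The relation is *total* if every string has a witness. Total relations form the class TFNP.

Two problems are *equivalent* if each can be solved in polynomial time with an oracle for the other. Ladner [17] proved that, if P ≠ NP, some language in NP is neither in P nor NP-hard under these reductions.

### 2.4 Homomorphisms and Patterns

A *local embedding* of one graph in another is a homomorphism that is injective on the neighbors of each vertex. Fix a finite set of labels. A *pattern* is a connected graph in which some vertices are labeled. For a family $\mathcal P$ of patterns, a labeled graph is *$\mathcal P$-free* if no member of $\mathcal P$ has a label-preserving local embedding in it.

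## 3 Main Result

### 3.1 Closed Subgraphs

A set $W$ of players is *closed* if $N(v)\subseteq W$ for every $v\in W$. If $G[W]$ is moreover isomorphic to a graph $H$, we call it a *closed copy* of $H$.

A PSNE of $\Gamma(G,A)$ restricts to a PSNE on every closed set. So a closed copy of a graph without equilibria is an obstruction to equilibrium. We will choose $A$ so that the only obstructions are encodings of the negative instances of a given problem.

### 3.2 Main Theorems

All constructions below are effective, given a verifier for $R$ and its polynomial bounds.

**Theorem 2.** *For every NP relation $R$ there are an integer matrix $A$ and a polynomial-time computable family $(G_x)$ of connected planar cubic graphs with the following properties.*

1. *From a PSNE of $\Gamma(G_x,A)$, a witness for $x$ can be computed in polynomial time.*
2. *Given any digraph $G$, one can compute in polynomial time strings $x_1,\dots,x_k$, with $k\ge0$, and disjoint closed copies of $G_{x_1},\dots,G_{x_k}$ in $G$. From witnesses for these strings, a PSNE of $\Gamma(G,A)$ can be computed in polynomial time.*

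*Consequently, $\Gamma(G,A)$ has no PSNE if and only if $G$ contains a closed copy of $G_x$ for some $x\notin L_R$.*

The last sentence follows from the two properties and Section 3.1. The matrix in this theorem has many ties. The next theorem avoids them.

**Theorem 3.** *For every NP relation $R$ there is a $\{0,1\}$-valued table $U$ with four neighbors and no ties such that the following hold.*

1. *From $x$ one can compute a $U$-game that has a PSNE if and only if $x\in L_R$. Every PSNE of it yields a witness for $x$.*
2. *Given any $U$-game, one can either determine that it has no PSNE, or compute strings $x_1,\dots,x_k$ such that it has a PSNE if and only if all of them lie in $L_R$. Witnesses for these strings yield a PSNE.*

*All these computations take polynomial time. The same statements hold for every table whose entries differ from those of $U$ by less than $1/2$.*

We prove the theorems in Sections 3.4 and 3.5. First we record their consequences.

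**Corollary 4.** *Every language in NP is equivalent to PURE$(A)$ for some matrix $A$, and to PURE-GG$(-,\{U\})$ for some table $U$ without ties. If P ≠ NP, both families contain problems that are neither in P nor NP-complete.*

This follows from the two theorems and Ladner's theorem. Applying Theorem 2 to a total relation gives the next result.

**Corollary 5.** *For every problem in TFNP there is a matrix $A$ such that $\Gamma(G,A)$ has a PSNE for every digraph $G$, and finding one is equivalent to that problem.*

Examples are factoring and the PPAD-complete problem of finding a mixed equilibrium of a bimatrix game [3]. In contrast, a *mixed* equilibrium of $\Gamma(G,A)$ is trivial to find: everyone plays a fixed symmetric equilibrium of $(A,A^{\mathsf T})$, which exists by [20].

**Corollary 6.** *Given an integer matrix $A$, it is undecidable whether $\Gamma(G,A)$ has a PSNE for every $G$. If P ≠ NP, it is also undecidable whether PURE$(A)$ is in P.*

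*Proof.* Given a Turing machine $M$, consider the NP language of strings $x$ such that $x\in\mathrm{SAT}$ or $M$ does not halt on empty input within $|x|$ steps. Construct $A$ by Theorem 2. If $M$ never halts, every digraph has a PSNE. If $M$ halts, the language differs from SAT on finitely many strings. Then some $G_x$ has no PSNE, and PURE$(A)$ is NP-complete. ∎

Since each $G_x$ is planar and cubic, the statements about matrices also hold when the inputs are restricted to undirected graphs, or to planar cubic graphs.

### 3.3 Certificates on Subcubic Graphs

Both proofs use the same local encoding of $R$. A *chart system* is a finite set $X$ of *charts*, each having a *name*, together with a relation "$\chi'$ *fits* $\chi$" that holds only between charts with different names. An assignment of charts $\chi_v$ to the vertices of a graph is *valid* if, for every $v$, the charts of the neighbors of $v$ fit $\chi_v$ and no two of these neighbors have the same name.

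**Lemma 7.** *For every NP relation $R$ there are a chart system and a polynomial-time computable family $(G_x)$ of connected planar cubic graphs, with every vertex in a triangle, such that the following can be done in polynomial time.*

1. *Convert a witness for $x$ into a valid assignment on $G_x$, and conversely.*
2. *Given a connected subcubic graph $H$, return either a valid assignment on $H$, or a string $x$ and an isomorphism from $G_x$ to $H$.*

The proof is in Appendix A.

### 3.4 Proof for a Single Matrix

We prove Theorem 2. An action consists of a *color* $c\in[100]^2$, a chart $\chi\in X$, and finitely many bits. Each bit $t$ is associated with a set $S_t$ of actions and a threshold $\theta_t$. Writing $a_t$ for bit $t$ of the action $a$, we set
$$A(a,b)=10\sum_t a_t\bigl(\mathbf 1[b\in S_t]-\theta_t\bigr).$$

A player's color and chart do not affect her own utility. If she has neighbors, she best responds exactly when each bit $t$ obeys the following rule: it is 1 if the fraction of her neighbors playing in $S_t$ exceeds $\theta_t$, and 0 if that fraction is below $\theta_t$. A player without neighbors always best responds.

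The bits are as follows.

| Bit | Actions in $S_t$ | Threshold |
|---|---|---|
| $e_\gamma$, for each color $\gamma$ | those of color $\gamma$ | $0.3$ |
| $f_\gamma$, for each color $\gamma$ | those with $e_\gamma=0$ | $0.3$ |
| $g$ | suspicious actions | $0.3$ |
| $h_{\chi',\theta}$, for $\chi'\in X$ and $\theta\in\{0.3,0.4,0.6,0.7\}$ | those with chart $\chi'$ | $\theta$ |
| $p$ | faulty actions with $q=1$ | $0.3$ |
| $q$ | those with $p=0$ | $0.3$ |

An action with color $c$ and chart $\chi$ is

- *suspicious* if $f_c=1$;
- *excused* if it is suspicious or $g=1$;
- *correct* if the charts $\chi'$ with $h_{\chi',0.3}=1$ all fit $\chi$, have distinct names, and share the same vector of four bits $(h_{\chi',\theta})_\theta$;
- *faulty* if it is neither excused nor correct.

We apply the same words to a player who uses the action. For a best-responding player with one, two or three neighbors, the four bits $h_{\chi',\theta}$ determine the fraction of neighbors with chart $\chi'$, since that fraction lies in $\{0,\frac13,\frac12,\frac23,1\}$.

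**Lemma 8.** *Let $H$ be a cubic graph with every vertex in a triangle. In every PSNE of $\Gamma(H,A)$, the charts form a valid assignment.*

*Proof.* A player $v$ makes up a third of the neighborhood of each of her neighbors. So all her neighbors have $e_{c(v)}=1$, and $v$ is not suspicious. It follows that nobody is excused.

Suppose a faulty player has $q=1$. Then all her neighbors have $p=1$, which forces her to have $q=0$. Hence no faulty player has $q=1$. Everyone therefore has $p=0$, so everyone has $q=1$, and nobody is faulty.

Thus every player is correct. In particular, adjacent players have different charts. Each player lies in a triangle, so she sees at least two charts. The charts she sees occur equally often among her three neighbors, so there are exactly three. They fit her chart and have distinct names. ∎

Together with Lemma 7, this proves property 1.

Now let $G$ be any digraph. Define a subcubic graph $G^\circ$ on the same vertices, in which $v$ and $z$ are adjacent if each is a neighbor of the other in $G$ and both have at most three neighbors in $G$.

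**Lemma 9.** *From a valid assignment on $G^\circ$, a PSNE of $\Gamma(G,A)$ can be computed in polynomial time.*

*Proof.* We keep the given charts, and choose the colors so that every player whose neighborhoods in $G$ and $G^\circ$ differ is excused. Put
$$\omega(v,y)=\sum_{z\in N(v):\ y\in N(z)}\frac1{|N(v)|\,|N(z)|},$$
so that $\sum_y\omega(v,y)\le1$.

Order the vertices. Going forward, give $v$ the value $c_1(v)\in[100]$ that minimizes the total weight $\omega(v,y)$ of earlier vertices $y$ with that value. Going backward, choose $c_2(v)$ in the same way with respect to later vertices. This is the two-pass method of [15]. By averaging, the coloring $c=(c_1,c_2)$ satisfies
$$\sum_{y\ne v:\ c(y)=c(v)}\omega(v,y)\le\frac1{100}\qquad\text{for every }v.\tag{1}$$

Give everyone $p=0$ and $q=1$. A player without neighbors sets all bits $f_\gamma$ to 1 and her bits $e,g,h$ to 0, so she is excused. For the other players, set the bits $e,f,g,h$ in this order, each to 1 exactly when its threshold is exceeded. Each set $S_t$ involved depends only on coordinates already fixed, so these bits obey the best-response rule.

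Fix $v$ with $N(v)\neq\emptyset$. Say that $z\in N(v)$ *returns to $v$* if $v\in N(z)$ and $|N(z)|\le3$. Call $z$ *misleading* if it does not return to $v$ but has $e_{c(v)}=1$.

If $z$ is misleading, more than $0.3$ of its neighbors have color $c(v)$, and $v$ accounts for at most $1/4$ of its neighbors. So $z$ contributes more than $1/(20|N(v)|)$ to the sum in (1). Hence fewer than $|N(v)|/5$ neighbors of $v$ are misleading. We consider three cases.

- Suppose $|N(v)|\le3$ and some neighbor does not return to $v$. No neighbor is misleading, so that neighbor has $e_{c(v)}=0$. Thus $v$ is suspicious.
- Suppose $|N(v)|\ge4$ and at least half of the neighbors do not return to $v$. More than $\frac12-\frac15=0.3$ of the neighbors have $e_{c(v)}=0$, so $v$ is suspicious.
- Suppose $|N(v)|\ge4$ and more than half of the neighbors return to $v$. Each such $z$ has at most three neighbors, and one of them, namely $v$, does not return to $z$. By the first case $z$ is suspicious. So $v$ has $g=1$ and is excused.

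A player who is not excused therefore has between one and three neighbors, all of which return to her. They are exactly her neighbors in $G^\circ$, and validity makes her correct. Nobody is faulty, so $p=0$ and $q=1$ also obey the best-response rule. ∎

To prove property 2, apply Lemma 7(2) to each component of $G^\circ$, and let $x_1,\dots,x_k$ be the strings returned. In a component isomorphic to $G_{x_i}$, every vertex has three neighbors in $G^\circ$, and these are all its neighbors in $G$. The component is thus a closed copy of $G_{x_i}$.

Witnesses for the $x_i$ give valid assignments on these components, and the other components already have them. Lemma 9 then gives a PSNE. This proves Theorem 2. ∎

### 3.5 Proof for Games without Ties

We prove Theorem 3. We construct a function $F:D^4\to D$, and let $U(a;b_0,b_1,b_2,b_3)$ be 1 if $a=F(b_0,b_1,b_2,b_3)$ and 0 otherwise. Changing the entries by less than $1/2$ preserves all best responses.

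It is convenient to analyze slightly more than $U$-games. A *system* is a finite set $V$ of players with four arbitrary maps $n_0,\dots,n_3:V\to V$. A *solution* is a profile satisfying
$$s_v=F(s_{n_0v},s_{n_1v},s_{n_2v},s_{n_3v})\qquad\text{for all }v\in V.$$
A $U$-game is a system, and its PSNEs are its solutions. We call $v^-=n_0v$ the *predecessor* of $v$, and say that $v$ *reads* $n_1v$, $n_2v$ and $n_3v$. Below, the index $i$ ranges over $\{1,2,3\}$.

Let $X^\star=X\cup\{\star\}$. The condition $\mathrm{OK}(\chi;\chi_1,\chi_2,\chi_3)$ holds if $\chi\ne\star$ and one of the following is true:

- some $\chi_i$ equals $\star$;
- the three charts $\chi_i$ fit $\chi$ and have three distinct names.

An element of $D$ consists of a pair $\xi=(c,\chi)\in[13]\times X^\star$, a triple $\rho$ of such pairs, a value $a_\gamma\in\{0,1,2,3\}$ for each color $\gamma\in[13]$, and a counter $\kappa\in\mathbb Z_3$. Let $\pi$ fix 0 and permute $1,2,3$ cyclically. The equations at $v$ are
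$$\xi(v)=\xi(v^-),\qquad \rho(v)=\bigl(\xi(n_1v),\xi(n_2v),\xi(n_3v)\bigr),$$
$$a_\gamma(v)=\begin{cases}\pi(a_\gamma(v^-))&\text{if $v$ reads a player of color }\gamma,\\1&\text{otherwise,}\end{cases}$$
$$\kappa(v)=\begin{cases}0&\text{if $v$ resets,}\\ \kappa(v^-)+\varepsilon(v)&\text{otherwise.}\end{cases}$$

Here $v$ *resets* if $\rho(v)\ne\rho(v^-)$ or $a_{c(v)}(n_iv)\ne0$ for some $i$. The increment $\varepsilon(v)$ is 0 if $\mathrm{OK}(\chi(v);\chi(n_1v),\chi(n_2v),\chi(n_3v))$ holds, and 1 otherwise. After substituting the first two equations into the last, every right-hand side depends only on the four inputs. This defines $F$.

The edges $vv^-$ divide $V$ into connected *classes*, each containing exactly one cycle of the map $n_0$. Write $[v]$ for the class of $v$. A class is *void* if the length of its cycle is divisible by three.

A player $y$ *answers* a class $C$ if $[y]$ is not void and each of $y,n_0y,n_0^2y,\dots$ reads a member of $C$. A class $C$ is *active* if it is not void and

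- (A1) $n_iv$ answers $C$, for every $v$ on the cycle of $C$ and every $i$;
- (A2) the triple $([n_1v],[n_2v],[n_3v])$ is the same for all $v$ on that cycle.

For an active class $C$, denote this triple by $(C_1,C_2,C_3)$. These notions depend only on the four maps and can be computed in polynomial time.

**Lemma 10.** *A system has a solution if and only if its classes can be given values $\chi_C\in X^\star$ such that $\mathrm{OK}(\chi_C;\chi_{C_1},\chi_{C_2},\chi_{C_3})$ holds for every active $C$. Both conversions take polynomial time.*

*Proof.* **Only if.** In a solution, $\xi$ is constant on each non-void class, which defines its color and $\chi_C$. Give the void classes the value $\star$.

Let $C$ be active with color $\gamma$, and let $y$ answer $C$. The equation for $a_\gamma$ applies $\pi$ at each of $y,n_0y,n_0^2y,\dots$. The cycle of $[y]$ has length not divisible by three, so $a_\gamma$ vanishes on it. Hence $a_\gamma(y)=0$.

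By (A1) and (A2), no player on the cycle of $C$ resets, and all of them have the same increment. The increments sum to 0 modulo 3 and $C$ is not void, so that increment is 0. This is the required condition. Note that we used no equation of a player in a void class.

**If.** We choose the colors using an auxiliary digraph on the classes. For each non-void inactive class $C$, do one of the following.

- If (A1) fails, choose $v$ and $i$ for which it fails. If $[n_iv]$ is void, add nothing. Otherwise some $y=n_0^jn_iv$ reads no member of $C$. Add arcs from $C$ to the classes that $y$ reads.
- If (A1) holds, then (A2) fails. Choose $v,v'$ on the cycle and $i$ with $[n_iv]\ne[n_iv']$. Add an arc from $[n_iv]$ to $[n_iv']$.

There are no loops. A class $Z$ is the tail of at most three arcs of the first kind. It is also the tail of at most three arcs of the second kind, because by (A1) a fixed player on the cycle of $Z$ reads a member of every class $C$ that creates such an arc. All out-degrees are thus at most six. Every subgraph has a vertex of total degree at most twelve, so greedy coloring gives a proper coloring with 13 colors.

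These colors and the given values $\chi_C$ determine $\xi$ and $\rho$. It suffices to solve the remaining equations on the cycles, since the other values then follow from those of the predecessors.

Consider $a_\gamma$ on a cycle. If some player there reads no player of color $\gamma$, the equations determine all values on the cycle, and they are nonzero. Otherwise choose a nonzero solution if the class is void, and the zero solution if it is not. A player whose predecessor has a nonzero value also has one. So $a_\gamma(y)\ne0$ whenever $[y]$ is void or some $n_0^jy$ reads no player of color $\gamma$.

By the choice of colors, every non-void inactive class now has a resetting player on its cycle. The equations for $\kappa$ are solvable on any cycle with a reset. On a cycle without one, $\xi$ and $\rho$ are constant, so the increment is constant. Either the class is active and the increment is 0, or it is void and the increments sum to 0 modulo 3. The equations are solvable in both cases. ∎

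*Proof of Theorem 3.* For part 1, replace each vertex $u$ of $G_x$ by two players $u,u'$ that are each other's predecessors. Let both read the three unprimed neighbors of $u$. This is a $U$-game in which every class is active. The assignments in Lemma 10 are then exactly the valid assignments on $G_x$, and Lemma 7(1) applies.

For part 2, take any system. Suppose some active $C$ has $C_1,C_2,C_3$ all active, and the four classes are not pairwise distinct. None of them may take the value $\star$, and OK then requires four distinct names. We report that there is no solution.

Otherwise, form a graph $H$ on the active classes by joining $C$ to each active $C_i\ne C$. By (A1), if an active class $Z$ occurs in the triple of $C$, then $C$ occurs in the triple of $Z$. So $H$ is subcubic. Apply Lemma 7(2) to its components, and let $x_1,\dots,x_k$ be the strings returned.

Suppose the system has a solution. In a component isomorphic to $G_{x_j}$, the triple of each class consists of its three neighbors. Lemma 10 gives a valid assignment on that component, so $x_j\in L_R$.

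Conversely, witnesses for all the $x_j$ give a valid assignment on $H$. Give every inactive class the value $\star$. The triple of an active class either contains an inactive class or lists three distinct neighbors in $H$. In both cases OK holds, and Lemma 10 gives a solution. ∎

We can now address Kosub's question about larger domains.

**Corollary 11.** *For every language $L$ in NP there is an operation $F$ on a finite set $D$ such that $L$ is equivalent to the following problem: given a map $D^n\to D^n$ by formulas over $F$, decide whether it has a fixed point. The same holds for circuits.*

*Proof.* Theorem 3(1) gives the reduction from $L$. Conversely, introduce a variable for each gate, and eliminate equations of the form $y=z$ by identifying variables. This leaves a system, except that some variables may have no equation.

Put each such variable $z$ on an $n_0$-cycle with two new variables, and let all three read only $z$. A solution of this completed system solves the original equations. The added equations belong to void classes, and the "only if" part of Lemma 10 does not use them. By that lemma, a solution of the original equations therefore implies that the completed system is solvable. Now apply the proof of Theorem 3(2), which covers all systems. ∎

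## 4 Discussion and Future Work

Jiang and Safari found that equilibria and homomorphisms behave alike when the graph is restricted. When the payoffs are fixed, homomorphism problems have at most two complexities, while equilibrium problems have all those of NP. Restricting attention to games in which a PSNE always exists still leaves all of TFNP.

Our action sets are very large and depend on $R$. If P ≠ NP, it would be interesting to know the smallest number of actions at which the dichotomy fails. Also, Theorem 3 does not preserve totality, since some $U$-games have no PSNE even when $R$ is total. We leave open whether Corollary 5 holds on arbitrary digraphs for finite sets of tables without ties.

## Appendix A. Proof of Lemma 7

We arrange the verifier's computation in a triangular array, encode the array as a cubic graph, express correctness by forbidden patterns, and finally replace the patterns by charts.

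### A.1 The computation

We use a trellis automaton [4]. Let $\Sigma=\{0,1,\triangleright,\#\}$. Suppose we have a finite set $Q$, an injection $\iota:\Sigma\times\{0,1\}\to Q$, a map $\delta:Q^2\to Q$, and a set of *rejecting* elements of $Q$.

Given a word $y=y_0\cdots y_n$ and bits $b=b_0\cdots b_n$, start with the row $q_j=\iota(y_j,b_j)$. Repeatedly replace the row by $\delta(q_0,q_1),\delta(q_1,q_2),\dots$ until one element remains. Call $b$ *bad for $y$* if that element is rejecting.

**Lemma 12.** *These objects, and a polynomially bounded, polynomial-time computable function $t(x)>|x|+\ell(|x|)$, can be chosen as follows. The bits $b$ are bad for $y$ exactly when*
$$y=\mathrm{pad}(x):=\#^{t(x)}\triangleright x\,\#^{t(x)-|x|}$$
*for some $x$, and the $\ell(|x|)$ bits of $b$ following the position of $\triangleright$ are not a witness for $x$.*

*Proof.* Take a one-tape machine whose first track holds $\cdots\#\#\triangleright x\#\#\cdots$, whose second track holds arbitrary bits, and whose head starts at $\triangleright$. Ignoring the second track, it computes a time bound for the verifier and marks off a work area. It simulates exactly that many verifier steps by full sweeps of the work area, and returns to its starting cell.

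The time $t(x)$ taken is independent of the second track, and we may assume that it exceeds $|x|+\ell(|x|)$. At that time the machine is in a special state *no* exactly if the proposed witness is wrong. This state occurs at no other time, and afterwards the machine idles.

The content of a tape cell, including the machine state if the head is there, is determined by three adjacent contents one step earlier. Let $\iota$ give the initial contents. Let $\delta$ turn two contents into a pair, and two overlapping pairs into the next content of their common cell, with arbitrary values in the other cases. A row of length $2t'+1$ then reduces to the content of its middle cell at time $t'$. A row of even length reduces to a pair.

Add a second component that tests membership in $\#^*\triangleright\{0,1\}^*\#^*$. For the subword of $y$ from which an entry was computed, it stores the last letter and the transformation that the subword induces on a finite automaton for this language. Both can be computed from the two previous entries.

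An element is rejecting if it is a content with state *no* and its subword lies in the language. Rejection forces the middle cell to be the starting cell and $t'=t(x)$. This gives the claim. ∎

### A.2 The graphs and the patterns

A *diamond* is $K_4$ minus an edge. Its two nonadjacent vertices are its *tips*, and the others are its *middle vertices*. A *string of length $l$* from $u$ to $v$ is a sequence of $l$ new diamonds joined tip to tip by edges, with the two remaining tips joined to $u$ and $v$. If the edge to $v$ is omitted, the string is *dangling*.

A *type* is a triple $(\alpha,\beta,a)$ with $\alpha,\beta\in\{0,1\}$ and $a\in\Sigma\cup\{*\}$. It is a *base* type, with letter $a$, if $a\ne*$. It is an *apex* type if $\alpha=\beta=1$. Number the types from 1 to 20.

A *cell* of type number $\tau$ consists of

- four triangles $\{o_d,o_d^+,o_d^-\}$ for $d\in[4]$, whose vertices are its *ring vertices*;
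- a string of length $4\tau+d$ from $o_d^+$ to $o_{d+1}^-$ for each $d$, where $o_5^-=o_1^-$;
- a string of length 100 starting at each *port* $o_d$.

Ports 1 and 2 are *capped* if $a\ne*$, port 3 if $\alpha=1$, and port 4 if $\beta=1$. The string at a capped port ends at a vertex of a new triangle, whose other two vertices are joined by a string of length 1. The strings at the other ports dangle. The *label of a cell* means the label of its vertex $o_1$.

For $d\in\{1,2\}$, a *$d$-link* from one cell to another replaces the dangling strings at port $d$ of the first and port $d+2$ of the second by one string of length 100 joining these ports. We allow a 1-link only from type $(\alpha,\beta,*)$ to a type $(0,\beta,\cdot)$, and a 2-link only from $(\alpha,\beta,*)$ to a type $(\alpha,0,\cdot)$. An *assembly* is a connected graph made of cells and links.

For $y=y_0\cdots y_n$, the assembly $T_y$ has a cell $(i,j)$ for all $i,j\ge0$ with $i+j\le n$. Its type has $\alpha=\mathbf 1[i=0]$ and $\beta=\mathbf 1[j=0]$. Its third entry is $y_j$ if $i+j=n$, and $*$ otherwise. Each non-base cell $(i,j)$ has a 1-link to $(i+1,j)$ and a 2-link to $(i,j+1)$.

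This graph is connected and cubic, every vertex lies in a triangle, and there is exactly one apex cell. Placing the cells on the integer grid, with ports 1 to 4 facing east, north, west and south, shows that it is planar. We set $G_x=T_{\mathrm{pad}(x)}$.

A *fork* is an assembly consisting of a *top* cell with a 1-link to a *child* $Z_1$ and a 2-link to a child $Z_2$. Either both children are base cells, or the fork has one more cell, which receives a 2-link from $Z_1$ and a 1-link from $Z_2$.

The labels are $Q\cup\{\bot\}$. The finite family $\mathcal P$ consists of the following patterns.

- (P1) A base cell with letter $a$ whose label is neither $\iota(a,0)$ nor $\iota(a,1)$.
- (P2) A fork whose children have labels $q_1,q_2\in Q$ and whose top has a label other than $\delta(q_1,q_2)$.
- (P3) An apex cell with a rejecting label.

### A.3 Recognizing cells

Let $H\ne K_4$ be a connected subcubic graph. It contains no $K_4$, so its diamonds are induced. A triangle that meets a diamond contains a middle vertex, and so lies inside the diamond. Hence distinct diamonds are disjoint.

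Call a vertex a *corner* if it lies in a triangle but in no diamond. It lies in exactly one triangle, all of whose vertices are corners.

From a corner $u$, leave its triangle along the third edge, if there is one. On reaching a diamond, cross to the other tip and leave along its outer edge, if there is one. Let $\mathrm{len}(u)$ be the number of diamonds crossed, truncated at 100. If the walk reaches a vertex outside all diamonds, stop and call that vertex $\mathrm{end}(u)$. The *signature* of $u$ consists of $\mathrm{len}(u)$ and the multiset of the other two values of $\mathrm{len}$ on its triangle.

Let $\varphi$ be a local embedding of an assembly in $H$. It is injective on each diamond, so it maps diamonds onto diamonds, tips to tips, and outer edges to outer edges.

It also maps ring and cap triangles to triangles of corners. Otherwise, some vertex $u$ of such a triangle would go to a middle vertex of a diamond $B$. The tip adjacent to $u$ would go into $B$, so its diamond would map onto $B$. Its outer neighbor $u$ would then map outside $B$, a contradiction.

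It follows that $\varphi$ preserves signatures, and that $\mathrm{end}(\varphi(u))=\varphi(v)$ for every string from $u$ to $v$. By our choice of lengths, the signature of a ring vertex determines its position and the type of its cell, and differs from every signature on a cap.

Define an *$H$-cell* to be the restriction to the ring vertices of a local embedding of a cell in $H$. If the images of two $H$-cells meet, then they have the same type and agree on one triangle. Following $\mathrm{end}$ around the ring shows that they are equal. Thus distinct $H$-cells have disjoint images.

Say that there is a $d$-link from one $H$-cell to another if they arise from a local embedding of a $d$-linked pair of cells. The second is determined by $\mathrm{end}$ at port $d$ of the first. So each $H$-cell has at most one outgoing $d$-link.

### A.4 Labeling a subcubic graph

**Lemma 13.** *Both parts of Lemma 7 hold with $\mathcal P$-free labelings in place of valid assignments.*

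*Proof.* Let $H\ne K_4$ be connected and subcubic. Choose a bit $b$ for every base $H$-cell and label that cell $\iota(a,b)$, where $a$ is its letter. As long as some locally embedded fork has labeled children and an unlabeled top, label the top by applying $\delta$ to the labels of the children. Give all remaining vertices the label $\bot$.

This procedure takes polynomial time. It avoids (P1). It also avoids (P2), because the children of an $H$-cell are unique.

*Part 1.* In a $\mathcal P$-free labeling of $G_x$, avoiding (P1) and (P2) forces the cells to carry the array of Lemma 12 for some bits $b$. Avoiding (P3) means that these bits contain a witness.

Conversely, by Section A.3 the $G_x$-cells are exactly the cells used to build $G_x$. Running the procedure with bits that contain a witness therefore avoids (P3) as well.

*Part 2.* If $H=K_4$, label every vertex $\bot$. This avoids (P2) and (P3). A base cell contains a cap, which has no local embedding in $K_4$: both tips of the cap's diamond would go to the one vertex outside the image of its triangle. So (P1) is avoided too.

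Otherwise, run the procedure with all bits 0. If (P3) is avoided, return the labeling. Suppose instead that an apex $H$-cell has a rejecting label.

We claim that every $H$-cell $Z$ with a label in $Q$ heads an array of such $H$-cells $Z(i,j)$, for $i+j\le n$ and some *height* $n$. Here $Z(0,0)=Z$, the cell $Z(i,j)$ is a base cell exactly when $i+j=n$, and the links run as in $T_y$.

We use induction on the order of labeling. The claim is clear for a base cell, and for a cell whose children are base cells. Otherwise the fourth cell of the fork gives $Z_1(0,1)=Z_2(1,0)$. Outgoing links are unique, so the arrays of $Z_1$ and $Z_2$ have the same height and satisfy $Z_1(i,j+1)=Z_2(i+1,j)$. Setting $Z(i+1,j)=Z_1(i,j)$ and $Z(i,j+1)=Z_2(i,j)$ proves the claim.

Apply the claim to the rejecting apex, and let $y$ be the word on its base. The rules for links force the types in the array to be those of $T_y$. The zero bits are bad for $y$, so $y=\mathrm{pad}(x)$ for some $x$.

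Map the ring vertices of cell $(i,j)$ of $G_x$ according to $Z(i,j)$. Map each ring string, each cap together with its port string, and each link string according to a local embedding that witnesses the corresponding cell or link. The resulting map $\varphi:G_x\to H$ agrees, on each vertex and its neighbors, with one of these local embeddings. So it is itself a local embedding.

Since $G_x$ is cubic and $H$ is subcubic, $\varphi$ is bijective on neighborhoods. As $H$ is connected, all its vertices have the same number of preimages. The image of the vertex $o_1$ of the apex has only one preimage, because no other corner of $G_x$ has its signature. Hence $\varphi$ is an isomorphism, and we return it with $x$. ∎

### A.5 From patterns to charts

Let $r$ be the largest number of vertices in a pattern of $\mathcal P$. For a labeled graph $B$, let $B[i,s]$ be the labeled subgraph induced by the vertices within distance $s$ of $i$.

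A chart is a pair $(B,i)$, where $B$ is a $\mathcal P$-free labeled subcubic graph on a subset of $[3\cdot4^r]$ and $i$ is a vertex of $B$. Its name is $i$. The chart $(B',i')$ fits $(B,i)$ if $ii'$ is an edge of $B$ and
$$B'[i',r-1]=B[i',r-1].$$
In view of Lemma 13, it remains to convert between $\mathcal P$-free labelings and valid assignments on a subcubic graph $H$.

Given a $\mathcal P$-free labeling, greedily assign names from $[3\cdot4^r]$ so that vertices within distance $2r$ have different names. Give $v$ the chart consisting of $H[v,r]$, with vertices replaced by their names, and the name of $v$. This assignment is valid, because the ball of radius $r-1$ about a neighbor of $v$ is the same in $H$ as in $H[v,r]$.

Conversely, given a valid assignment $(B_v,i_v)$, label $v$ with the label of $i_v$ in $B_v$. Suppose a pattern has a label-preserving local embedding $\varphi$ in $H$. Fix $v_0$ in its image and put $B=B_{v_0}$. We claim that every $v$ at distance $d\le r-1$ from $v_0$ satisfies
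$$B_v[i_v,r-d]=B[i_v,r-d].$$

This is trivial for $d=0$. For $d\ge1$, let $u$ be a neighbor of $v$ at distance $d-1$ from $v_0$. The names $i_u$ and $i_v$ are adjacent in $B_u$, so the claim for $u$ gives $B_u[i_v,r-d]=B[i_v,r-d]$. Since the chart of $v$ fits that of $u$, the claim for $v$ follows.

The image of $\varphi$ lies within distance $r-1$ of $v_0$. For each $v$ in it, the label and the edges at $i_v$ are therefore the same in $B_v$ and in $B$. Distinct neighbors of $v$ have distinct names. So $z\mapsto i_{\varphi(z)}$ is a label-preserving local embedding of the pattern in $B$, although $B$ is $\mathcal P$-free. This contradiction shows that the labeling is $\mathcal P$-free, and completes the proof of Lemma 7. ∎
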